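# Spectral Condition for μP When the Block Depth Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal update parameterization (μP) is understood for residual networks with $L$ blocks whose branches contain a fixed number $k$ of layers. We determine what replaces it when $k$ also grows. We work at infinite width, with smooth nonlinear branches, a looks-linear Gaussian initialization, and one multiplier and one update scale for all hidden layers.

For activations including GELU and SiLU, a first gradient step on one example is stable, maximal and non-lazy in every block if and only if $k=O(L)$, the multiplier is $\Theta(\sqrt k/L)$, hidden updates have spectral norm $\Theta(k^{-3/2})$, and the embedding update is $\Theta(1)$. This rule is CompleteP for bounded $k$. For $k=\Theta(L)$ it has the Depth-μP multiplier while remaining non-lazy.

Under the rule, any fixed number of steps of SGD, regularized Newton–Schulz Muon or damped Shampoo is stable. The outputs lie within $O(k^{-1/2})$ of an explicit limit that depends on the shape only through $k/L$. Hyperparameters therefore transfer across both depths when $k$ is large and $k/L$ is fixed or small.

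## 1 Introduction

μP prescribes how hyperparameters (HPs) should scale so that feature learning survives in large models and tuning can be done on small ones [2, 3]. For width, it amounts to a condition on spectral norms [4]. For depth there are two competing rules. Depth-μP multiplies each residual branch by $L^{-1/2}$ and keeps features diverse along the network [5, 6]. CompleteP uses $1/L$ and keeps feature learning alive inside multi-layer branches [7, 8].

Zheng et al. [1] organize these rules by the block depth $k$. They find one transition, between $k=1$ and $k=2$, and the same prescription for every larger fixed $k$. They explicitly leave out the case in which $k$ grows. That case covers the range between a residual network and a plain one, and it decides how many skip connections μP needs. Their product-of-norms estimates cannot reach it: a product of $k$ wide Gaussian matrices has norm of order $\sqrt k$, whereas the product of their norms is about $2^k$.

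We resolve this case for the infinite-width networks of Section 3.1. They have a smooth nonlinearity at every layer and a Gaussian initialization under which each branch starts out linear. Our contributions are as follows.

First, we prove a necessary and sufficient spectral condition for the first gradient step, valid for all $k$ and $L$ (Theorem 3.2). It reveals a second transition, at $k\asymp L$. Up to this point the multiplier must be $\sqrt k/L$. At this point the multipliers of Depth-μP and of the non-lazy rule coincide. Beyond it, no common multiplier and update size satisfy the μP principle with a maximally updated embedding.

Second, we implement the condition for SGD, Muon and Shampoo (Section 4).

Finally, we construct the training limit as both depths grow, for any fixed number of steps, and prove a convergence rate (Theorem 5.1). It yields HP transfer across $k$ and $L$ (Corollary 5.2). To our knowledge, earlier training limits for residual networks all keep $k$ fixed. The exponent $-3/2$ is known from one-step analyses of plain networks [12, 13, 14]. The joint rule, its threshold and the multi-step limit are the new results.

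## 2 Preliminaries

Further related work appears in Appendix A.

### 2.1 Mathematical Notations and Properties

**Norms and orders.** For $y,y'\in\mathbb R^n$, put $\langle y,y'\rangle=y^\top y'/n$ and $y\otimes y'=yy'^\top/n$. Thus $\|y\|$ is the RMS norm. For pairs of vectors we add the two inner products. The constants in $\lesssim$, $\asymp$, $O$ and $\Theta$ never depend on $k$ or $L$.

**Infinite width.** We use the Tensor Programs master theorem [2, 17]. Consider a finite program that starts from independent standard Gaussian vectors and independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries. It may multiply by a matrix or its transpose, apply coordinatewise pseudo-Lipschitz functions of earlier vectors and scalars, and average over coordinates.

As $n\to\infty$, every scalar converges almost surely. Its limit is computed by replacing vectors with random variables, averages with expectations, and $Wy$ with $\hat Z^{Wy}+\dot Z^{Wy}$, where:

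- The variables $\hat Z^{Wy}$ are jointly centered Gaussian, with covariances $\mathbb E[yy']$. The families of different matrices, of their transposes, and of the initial vectors are independent.
- If $\sum_j\theta_j\hat Z^{W^\top y_j}$ is the orthogonal projection of $y$ onto the span of the earlier variables $\hat Z^{W^\top y_j}$, then $\dot Z^{Wy}=\sum_j\theta_jy_j$.

All our results concern this limit, taken at fixed $k$ and $L$.

### 2.2 Spectral Condition for μP at Fixed Block Depth

**The known condition.** For fixed $k\ge2$ and standard initialization, the condition of [1] sets the block multiplier to $\Theta(1/L)$. Each hidden update has spectral norm $\Theta(1)$, and the embedding update moves the first feature by $\Theta(1)$.

**Its limitation.** The constants depend on $k$, so the condition says nothing when $k$ grows. This leads to our question: *for which pairs $(k,L)$ does μP exist, what is it, and do its HPs transfer?*

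## 3 Spectral Condition for μP with Growing Block Depth

### 3.1 Problem Setup

For $x\in\mathbb R^d$, $l\in[L]$ and $i\in[k]$, the network is

$$
\begin{aligned}
&h_0=Ex,\qquad z_{l,0}=h_{l-1},\qquad z_{l,i}=W_{l,i}z_{l,i-1}+V_{l,i}\,\phi(z_{l,i-1}),\\
&h_l=h_{l-1}+\alpha z_{l,k},\qquad f=\langle w,h_L\rangle .
\end{aligned}\tag{1}
$$

Here $\alpha>0$, and $\phi\in C^2$ has bounded first and second derivatives. Initially, $E$ and $w$ have i.i.d. $\mathcal N(0,1)$ entries, each $W_{l,i}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $V_{l,i}=0$.

This is the looks-linear initialization of Balduzzi et al. [16], with Gaussian weights. Indeed, GELU, SiLU and softplus satisfy $\psi(z)-\psi(-z)=z$. With $\phi(z)=\psi(z)+\psi(-z)\ge0$, a layer of (1) equals $(V+W)\psi(z)+(V-W)\psi(-z)$.

The backward pass is

$$
g_L=w,\quad b_{l,k}=g_l,\quad b_{l,i-1}=W_{l,i}^\top b_{l,i}+\phi'(z_{l,i-1})\odot V_{l,i}^\top b_{l,i},\quad g_{l-1}=g_l+\alpha b_{l,0}.
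$$

With $\chi(z)=(z,\phi(z))$, the gradient of $f$ with respect to $[W_{l,i},V_{l,i}]$ is $\alpha\,b_{l,i}\otimes\chi(z_{l,i-1})$.

**The one-step test.** As in [1], we identify the scaling from one step on one example. Take $\|x\|_2=1$ and a loss with nonzero derivative at output $0$. Move each $[W_{l,i},V_{l,i}]$ along its negative gradient by spectral norm $\delta$. Move $E$ along its negative gradient so that $\|\Delta h_0\|=\delta_0$. The gradients have rank one, so SGD, Muon and Shampoo all use these directions.

**Principle 3.1 (μP principle).** For a constant $M$ independent of $k$ and $L$:

- **(P1) Stability.** All $h_l$ and $z_{l,i}$ have norm at most $M$ before and after the step, with or without the embedding update.
- **(P2) Maximality.** We have $\delta_0\ge1/M$, and the hidden updates alone move $h_L$ by at least $1/M$.
- **(P3) Non-laziness.** The update of each branch, evaluated on that branch's old input, moves its output by at least $1/M$.

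Compared with [1], (P1) also covers the features inside a branch. (P3) is the local feature learning requirement studied in [8, 9].

### 3.2 Spectral Scaling Condition

**Condition 3.1.**

- **Shape condition:** $k=O(L)$.
- **Initial condition:** $\alpha=\Theta(\sqrt k/L)$.
- **Update condition:** $\delta=\Theta(k^{-3/2})$ and $\delta_0=\Theta(1)$.

**Theorem 3.2.** Consider (1) at infinite width with $\phi\ge0$, along any sequence of $(k,L,\alpha,\delta,\delta_0)$.

1. Under (P1), the hidden updates alone change the output by $O(\sqrt{L/k})$.
2. (P1) and (P2) imply $k=O(L)$ and $\alpha\delta=\Theta(1/(kL))$.
3. Principle 3.1 holds if and only if Condition 3.1 holds.

Thus a network (1) with $N=kL$ hidden layers can satisfy the principle exactly when it has $\Omega(\sqrt N)$ skip connections.

The derivation also gives, at initialization and under Condition 3.1,

$$
\|h_l-h_m\|^2=(1+\alpha^2)^l-(1+\alpha^2)^m\asymp\frac kL\cdot\frac{l-m}{L}\qquad(l\ge m).
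$$

These Brownian increments are the feature diversity sought by Depth-μP [5]. They vanish for $k=o(L)$. For $k\asymp L$ they survive together with (P3), and $\alpha\asymp L^{-1/2}$.

> **Takeaway 1.** In this model, block depth has a second transition at $k\asymp L$. The rule $\alpha=\sqrt k/L$ runs from the CompleteP multiplier to the Depth-μP multiplier, and Principle 3.1 cannot be met beyond that point.

### 3.3 Theoretical Derivation

#### 3.3.1 Operators and Walks

Identify all positions $(l,0)$ and $(l,k)$ with one site $o$. The sites then form $L$ cycles of length $k$ through $o$.

Give each site countably many independent standard Gaussians. Let $\mathcal G$ be their closed span and $H\supset\mathcal G$ their $L^2$ space. Choose isometries

$$
A_{l,i}:H_{l,i-1}\to\mathcal G_{l,i},\qquad B_{l,i}:H_{l,i}\to\mathcal G_{l,i-1}
$$

with mutually orthogonal ranges. Choose orthonormal *roots* $\omega_1,\dots,\omega_d,\omega_*\in\mathcal G_o$ orthogonal to all these ranges. The master theorem then replaces the initial columns of $E$ and the initial $w$ by the roots, and the initial hidden matrices by

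$$
W_{l,i}=A_{l,i}+B_{l,i}^*,\qquad W_{l,i}^\top=B_{l,i}+A_{l,i}^* .
$$

Applying a sequence of these isometries to a root gives a *walk* from $o$. We call $A$ an up-step and $B$ a down-step. Distinct walks ending at one site are orthonormal, as one sees by cancelling their common final steps. An adjoint deletes a matching last step and otherwise gives zero. Hence the span of the walks and its orthogonal complement are invariant under all these operators. In the basis of walks, the operators have nonnegative entries.

Within one block we drop $l$ and write

$$
\Phi(j,i)=W_j\cdots W_{i+1},\qquad \Psi(j,i)=B_j^*\cdots B_{i+1}^*,
$$

using the initial matrices. Empty products are identities.

**Lemma 3.3.** For $0\le i\le j\le k$,

$$
\Phi(j,i)=\sum_{m=i}^jA_j\cdots A_{m+1}\Psi(m,i),\qquad \|\Phi(j,i)\|\le3\sqrt k. \tag{2}
$$

*Proof.* The expansion follows from $B_{m+1}^*A_m=0$. Put $y_m=\Psi(m,i)y$. For $m<j$, split $y_m$ into $y_m^-=B_{m+1}y_{m+1}$ and the orthogonal remainder $y_m'$.

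Telescoping gives $\sum_m\|y_m'\|^2\le\|y\|^2$, so the remainders contribute at most $\sqrt k\|y\|$. The vectors $A_j\cdots A_{m+1}y_m^-$ are mutually orthogonal, so they also contribute at most $\sqrt k\|y\|$. The term $m=j$ contributes at most $\|y\|$. ∎

#### 3.3.2 Preliminary Initial Condition

Define

$$
U_l=A_{l,k}\cdots A_{l,1},\qquad D_l=B_{l,1}\cdots B_{l,k},\qquad O_{l,m}=A_{l,k}\cdots A_{l,m+1}B_{l,m+1}\cdots B_{l,k}.
$$

In particular, $O_{l,k}=I$. At initialization, $h_l=(I+\alpha U_l)h_{l-1}$ and $g_{l-1}=(I+\alpha D_l)g_l$. The increments are orthogonal, so

$$
\|h_l\|^2=(1+\alpha^2)^l,\qquad\|g_l\|^2=(1+\alpha^2)^{L-l}.
$$

Also $\|z_{l,i}\|=\|h_{l-1}\|$ and $\|b_{l,i}\|=\|g_l\|$. The initial features are therefore bounded if and only if $\alpha^2L\lesssim1$. We assume this from now on. All the norms just listed are then $\asymp1$.

#### 3.3.3 Update Condition

By symmetry, assume that the step increases $f$. With $z$ denoting the initial features,

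$$
\Delta z_{l,i}=W_{l,i}\Delta z_{l,i-1}+\gamma_{l,i}b_{l,i},\qquad
\gamma_{l,i}=\delta\,\frac{\langle\chi(z_{l,i-1}),\chi(z_{l,i-1}+\Delta z_{l,i-1})\rangle}{\|b_{l,i}\|\,\|\chi(z_{l,i-1})\|}.
$$

Every $\Delta z$ is a combination of walks rooted at $\omega_*$, so it is orthogonal to $z$. Since $\phi\ge0$, it follows that $\gamma_{l,i}\gtrsim\delta$. All walk coefficients of all feature updates are therefore nonnegative. Under (P1) we also have $\gamma_{l,i}\lesssim\delta$.

Put $S_{l,m}=\sum_{i\le m}\gamma_{l,i}$. By (2),

$$
\Delta z_{l,k}=\Phi_l(k,0)\Delta h_{l-1}+\sum_{m=1}^kS_{l,m}O_{l,m}g_l. \tag{3}
$$

**Hidden layers.** The vectors $O_{l,m}g_l$ are orthogonal, and $S_{l,m}\gtrsim\delta m$. Nonnegativity gives $\|\Delta z_{l,k}\|\gtrsim\delta k^{3/2}$. Hence (P1) implies

$$
\delta\lesssim k^{-3/2}. \tag{4}
$$

**Input layer.** If the embedding is updated, $\Delta h_{l-1}$ dominates $\delta_0\alpha D_l\omega_*/\|g_0\|$ coefficientwise. By (2), $\Phi_l(k,0)D_l\omega_*=\sum_{m=0}^kO_{l,m}\omega_*$, which has norm $\sqrt{k+1}$. So (P1) and $\delta_0\gtrsim1$ imply

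$$
\alpha\lesssim k^{-1/2}. \tag{5}
$$

**Output.** Put $X_l=I+\alpha\Phi_l(k,0)$ and $J_l=X_L\cdots X_{l+1}$. With hidden updates only,

$$
\Delta h_L=\alpha\sum_lJ_l\Big(S_{l,k}\,g_l+\sum_{m=1}^{k-1}S_{l,m}O_{l,m}g_l\Big). \tag{6}
$$

Since $J_l^*\omega_*=g_l$, under (P1) we obtain

$$
\langle\omega_*,\Delta h_L\rangle=\alpha\sum_lS_{l,k}\|g_l\|^2\asymp\alpha\delta kL. \tag{7}
$$

Together with (4) and $\alpha\lesssim L^{-1/2}$, this proves part 1.

**Last hidden feature.** Suppose that each $v_m$ is a combination of walks that use only blocks $\ge m$ and end with a step in block $m$. In $J_mv_m$, every later $X_{m'}$ acts as $I+\alpha U_{m'}$. Thus $\|J_mv_m\|\lesssim\|v_m\|$. The vectors $J_mv_m$ are orthogonal, because $m$ is the smallest block that they use.

This bounds the contribution of the inner sums in (6) by $O(\alpha\delta k^{3/2}\sqrt L)$. For the other terms, (2) gives

$$
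X_mg_{m-1}=(1+\alpha^2)g_m+v_m,\qquad v_m=\Big(\alpha D_m+\alpha U_m+\alpha^2\sum_{j=0}^{k-1}O_{m,j}\Big)g_m .
$$

These $v_m$ have the form above, and $\|v_m\|^2\lesssim\alpha^2+\alpha^4k$. Iterating and using (5),

$$
\|J_lg_l\|^2\lesssim1+L(\alpha^2+\alpha^4k)\lesssim1 .
$$

Therefore

$$
\|\Delta h_L\|\lesssim\alpha\delta\big(kL+k^{3/2}\sqrt L\big). \tag{8}
$$

#### 3.3.4 Final Condition

By (4) and (5), the right side of (8) is $O(L/k+\sqrt{L/k})$. So (P2) forces $k\lesssim L$. Then (8) gives $\alpha\delta kL\gtrsim1$, and (7) with (P1) gives the reverse bound. This proves part 2.

Now update one branch on its old input. Lemma 3.3 gives

$$
\|\Delta z_j\|\lesssim\delta\sqrt k\sum_{i\le j}(1+\|\Delta z_{i-1}\|).
$$

By (4) and Gronwall's inequality, $\|\Delta z_k\|\lesssim\delta k^{3/2}$. Thus (P3) forces $\delta\asymp k^{-3/2}$, and part 2 gives $\alpha\asymp\sqrt k/L$. Also $\delta_0\asymp1$ by (P1) and (P2).

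Conversely, assume Condition 3.1. Then (P1) is a special case of Theorem 5.1, whose proof does not use Theorem 3.2. The normalized step is admissible there because both norms in its denominator are at least one. Equation (7) gives (P2). Equation (3) with $\Delta h_{l-1}=0$ gives (P3). ∎

## 4 Implementation of Spectral Condition

Fix the number of steps, the batches and a validation set. A *pass* $\mu$ is the evaluation of one input $x_\mu$ at one step. Let the base HPs $\eta$, including a multiplier $a>0$, range over a compact set. Put

$$
\alpha=a\sqrt k/L,\qquad\delta=k^{-3/2}.
$$

We call an optimizer *admissible* if its weights at step $t$ have the form

$$
\begin{aligned}
[W,V]_{l,i}^t&=[W,V]_{l,i}^0+\delta\sum_{\mu,\nu}\Lambda_{\mu\nu}\,b_{l,i}^\mu\otimes\chi(z_{l,i-1}^\nu),\\
E^t&=E^0+\sum_{\mu,\nu}\Lambda^{\rm in}_{\mu\nu}\,g_0^\mu x_\nu^\top,\qquad
w^t=w^0+\sum_\nu\Lambda^{\rm out}_\nu h_L^\nu .
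\end{aligned}\tag{9}
$$

The sums run over passes at earlier steps. Each coefficient is a locally Lipschitz function of $\eta$, the earlier outputs, and the Gram matrices of the left and of the right vectors in its sum. These functions do not depend on $n,k,L,l,i$. After truncating them away from their limiting arguments, the master theorem applies.

Assume that the loss has a locally Lipschitz derivative. A hidden gradient divided by $\alpha$ has the form $G=\mathsf BR\mathsf X^*$. The columns of $\mathsf B$ and $\mathsf X$ are the $b^\mu$ and the $\chi(z^\nu)$, and $R$ holds the loss derivatives. Momentum preserves this form. The following are therefore admissible:

- **SGD**, with or without momentum.
- **Muon** [24], implemented as an odd matrix polynomial of $G/(\|G\|_F^2+\varepsilon_0)^{1/2}$, with $\varepsilon_0>0$.
- **Shampoo** [25], with damping $\varepsilon_0>0$. Its left preconditioner is $\varepsilon_0+\mathsf BQ\mathsf B^*$ with $Q\succeq0$, and $(\varepsilon_0+\mathsf BQ\mathsf B^*)^{-1/4}\mathsf B=\mathsf B(\varepsilon_0+Q\mathsf B^*\mathsf B)^{-1/4}$. The last factor is analytic in the Gram matrices. The right preconditioner is handled in the same way.

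The embedding and readout may be trained by SGD with learning rate $\Theta(n)$.

**Table 1.** Scaling of the hidden layers.

| | Fixed $k$ [1] | Any $k=O(L)$ |
|---|---|---|
| Block multiplier | $1/L$ | $\sqrt k/L$ |
| SGD learning rate | $L$ | $L/k^2$ |
| Muon and Shampoo learning rate | $1$ | $k^{-3/2}$ |
| Shampoo damping, for raw gradients | $1/L^2$ | $k/L^2$ |

## 5 Feature Learning and HP Transfer

**Theorem 5.1.** Consider (1) at infinite width, trained as in Section 4 by an admissible optimizer for a fixed number of steps. Fix $\bar\kappa<\infty$. There is a constant $C$ such that the following hold for all $k,L\ge1$ with $k\le\bar\kappa L$, all $\eta$ and all passes.

1. Every $h_l$, $z_{l,i}$, $g_l$ and $b_{l,i}$ has norm at most $C$.
2. For every $\kappa\in[0,\bar\kappa]$, the output $f_\kappa$ of the limit system in Appendix B.1 satisfies
$$
|f_{k,L}-f_\kappa|\le C\Big(k^{-1/2}+\big|\sqrt{k/L}-\sqrt\kappa\big|\Big).
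$$

The proof is in Appendix B. It records each walk by its turning points, which become continuous variables as $k\to\infty$. After division by $\sqrt k$, the long matrix product (2) then becomes a bounded integral operator.

Let $\mathcal L_{k,L}(\eta)$ be the final validation loss.

**Corollary 5.2.** In the setting of Theorem 5.1, let $\eta^*$ minimize $\mathcal L_{k,L}$. For any $(k',L')$ with $k'\le\bar\kappa L'$,

$$
\mathcal L_{k',L'}(\eta^*)-\min_\eta\mathcal L_{k',L'}(\eta)\lesssim k^{-1/2}+k'^{-1/2}+\big|\sqrt{k/L}-\sqrt{k'/L'}\big|.
$$

If $k\to\infty$ and $k/L\to\kappa$, every limit point of the optimal HPs minimizes the limiting loss. If that minimizer is unique, the optimal HPs converge to it.

*Proof.* Each $\mathcal L_{k,L}$ is continuous in $\eta$, being a finite composition of operations that are continuous in $L^2$. Theorem 5.1 bounds the uniform distance between the two loss functions, and the left side is at most twice that distance. The other claims follow from uniform convergence on a compact set. ∎

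The dependence on $k/L$ cannot be dropped. One SGD step on the readout alone changes the output in proportion to $\|h_L\|^2$, which tends to $e^{a^2\kappa}\|x\|_2^2$.

Theorem 3.2 shows that, when $k\gg L$, the standard scaling of the input and output layers must be given up. For a network without any skip connection, the same proof shows that doing so is enough. The readout factor below follows Chizat and Netrapalli [12].

**Proposition 5.3.** Consider the infinite-width plain network with $z_0=Ex$, the $k$ layers of (1), and output $\sqrt k\langle w,z_k\rangle$. Put $b_k=w$. Train it for a fixed number of steps by (9), with $b_0,z_k$ in place of $g_0,h_L$, and with the sums in $E^t,w^t$ multiplied by $k^{-1/2}$. Then all features are bounded, and the outputs converge at rate $O(k^{-1/2})$, uniformly in $\eta$.

> **Takeaway 2.** At infinite width and a fixed training horizon, Table 1 gives HP transfer across block depth and residual depth, provided $k$ is large and $k/L$ is fixed or small.

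## 6 Conclusion

For wide networks with looks-linear Gaussian branches, we determined the spectral condition for every block depth. It requires $k=O(L)$, a multiplier $\sqrt k/L$ and hidden updates of norm $k^{-3/2}$. Under this condition, training over a fixed horizon has a limit indexed by $k/L$, and HPs transfer along it.

**Limitations and Discussion.** Width tends to infinity first, and the constants depend on the number of steps and examples. The multi-step theorem does not cover ReLU, exact polar factors, Adam or weight decay. The exponents come from Gaussian initialization, since products of orthogonal matrices have no $\sqrt k$ amplification. We do not treat branches that are already nonlinear at initialization, and the necessity result assumes a common scale for all hidden layers. We report no experiments.

## Appendix A. Additional Related Work

### A.1 μP at Fixed Block Depth

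Quantitative training limits for residual networks are proved in [9, 10, 11]. They allow width and depth to grow jointly, which we do not. Chizat's rule [9] for two-layer blocks of hidden width $n/k$ also gives the multiplier $\sqrt k/L$. In this respect, a deep square branch behaves like a shallow bottleneck.

Zhou and Bordelon [19] pursue feature learning together with feature diversity through a different residual structure. Hayou [15] proves learning rate transfer across width for linear networks. Qiu et al. [23] express matrix-preconditioned optimizers as Tensor Programs, an observation that underlies (9).

### A.2 Deep Products of Random Matrices

The growth of Gaussian Jacobian spectra with depth is known [18], as is the $\sqrt k$ norm bound of Lemma 3.3 [22]. Its effect on one gradient step of a plain network is studied in [12, 13], and a related depth law appears in [14].

Representing a Gaussian matrix by creation and annihilation operators is standard in free probability [20]. An explicit operator limit for linear networks of fixed depth appears in [21]. Our addition is the continuum limit of this representation in the two depth variables, carried through nonlinear training.

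## Appendix B. Proof of Theorem 5.1

### B.1 The Limit System

A *letter* is a pair $(j,s)\in\{1,2,3,4\}\times[0,1]$. Let $\mathcal F$ be the space of square-integrable $\mathbb R^{d+1}$-valued functions on finite words, with counting measure on types and Lebesgue measure on positions. The empty word carries the roots $\omega_1,\dots,\omega_d,\omega_*$.

Appending a letter of type $j$ defines an isometry $\iota_j:L^2([0,1];\mathcal F)\to\mathcal F$. Write $v[j,s]=(\iota_j^*v)(s)$. For $\sigma\le\tau$, define

$$
Q_s=I-\iota_2\mathbf 1_{[0,s]}\iota_2^*,\qquad
K(\tau,\sigma)v=\int_\sigma^\tau v[2,s]\,ds+\iota_1\big(s\mapsto\mathbf 1_{(\sigma,\tau]}(s)\,Q_sv\big).
$$

The operator $K$ is additive over intervals, and $\|K(\tau,\sigma)\|\le2\sqrt{\tau-\sigma}$.

For $u,u'\in\mathcal F$, let $(Z,Z')$ be centered Gaussian with the Gram matrix of $(u,u')$ as covariance. Put

$$
\mathcal K(u,u')=\mathbb E[ZZ'+\phi(Z)\phi(Z')],\qquad
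\mathcal S(u,u')=u'+\mathbb E[\phi''(Z)\phi(Z')]\,u+\mathbb E[\phi'(Z)\phi'(Z')]\,u'.
$$

For each pass, the functions $h(\lambda),u(\lambda,\tau),g(\lambda),p(\lambda,\tau)\in\mathcal F$ stand for $h_l,z_{l,i},g_l,b_{l,i}$ at $\lambda=l/L$ and $\tau=i/k$. The coefficients in (9) are evaluated at the limiting outputs and Gram matrices, with $\mathcal K(u^\mu,u^\nu)$ in place of $\langle\chi(z^\mu),\chi(z^\nu)\rangle$. The sources and boundary values are

$$
F=\sum_{\mu,\nu}\Lambda_{\mu\nu}\mathcal K(u,u^\nu)\,p^\mu,\qquad
\tilde F=\sum_{\mu,\nu}\Lambda_{\mu\nu}\langle p^\mu,p\rangle\,\mathcal S(u,u^\nu),
$$

$$
h(0)=\sum_{j=1}^dx_j\omega_j+\sum_{\mu,\nu}\Lambda^{\rm in}_{\mu\nu}(x_\nu^\top x)\,g^\mu(0),\qquad
g(1)=\omega_*+\sum_\nu\Lambda_\nu^{\rm out}h^\nu(1).
$$

The forward equations, with auxiliary unknowns $q$ and $y$, are

$$
u(\lambda,\tau)=h(\lambda)+K(\tau,0)y(\lambda)+\int_0^\tau K(\tau,\sigma)F(\lambda,\sigma)\,d\sigma, \tag{10}
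$$

$$
q(\lambda)=Q_1\Big(y(\lambda)+\int_0^1F(\lambda,\sigma)\,d\sigma\Big), \tag{11}
$$

$$
h(\lambda)=h(0)+a\int_0^\lambda q(\lambda')\,d\lambda'+a\sqrt\kappa\,\iota_3\big(\mathbf 1_{[0,\lambda]}u(\cdot,1)\big), \tag{12}
$$

$$
y(\lambda)=\sqrt\kappa\Big(h(0)[4,\lambda]+a\int_0^\lambda q(\lambda')[4,\lambda]\,d\lambda'\Big). \tag{13}
$$

The backward equations are their *mirror image*. Reverse both position variables, exchange the letter types $1\leftrightarrow2$ and $3\leftrightarrow4$, and replace $(h,u,F)$ by $(g,p,\tilde F)$. The output is $f_\kappa=\langle g(1),h(1)\rangle$.

We use the weighted norm $\|e\|_\beta^2=\int_0^1\exp(-2\beta\lambda)\,\|e(\lambda)\|^2d\lambda$. Suppose that $e,Y\ge0$ and $\int Y(\lambda',\lambda)^2d\lambda\le e(\lambda')^2$. Cauchy–Schwarz and Fubini give

$$
\Big\|\int_0^\lambda Y(\lambda',\lambda)\,d\lambda'\Big\|_\beta\le\frac{\|e\|_\beta}{\sqrt{2\beta}},\qquad
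\Big\|\Big(\int_0^\lambda e^2\Big)^{1/2}\Big\|_\beta\le\frac{\|e\|_\beta}{\sqrt{2\beta}}. \tag{14}
$$

For an interval $I$, let $R_I$ project onto the words that contain a letter of type 3 or 4 with position in $I$.

**Lemma B.1.** The limit system has a unique square-integrable solution. Uniformly in $\eta$ and $\kappa\le\bar\kappa$, all its unknowns are bounded for almost every $\lambda$, and

$$
\sup_\lambda\|R_Ih(\lambda)\|+\|R_Iu\|_{L^2([0,1]^2)}\lesssim|I|^{1/2}. \tag{15}
$$

The same holds for $g,p$. Moreover, $h,g$ are $\frac12$-Hölder in $\lambda$, and $u,p$ are $\frac12$-Hölder in $\tau$, with uniform constants.

*Proof.* We use induction over the forward and backward halves of the passes, in chronological order.

The source $F$ is globally Lipschitz in $u$. It is a combination of previously constructed vectors, with coefficients $O(1+\|u\|)$. The source $\tilde F$ has the same properties in $p$, since the current $u$ has been constructed by then. So it suffices to treat a forward half.

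*Existence.* Given $(h(\lambda),y(\lambda))$, equation (10) is a Volterra equation. Its unique solution, and hence $q(\lambda)$, is Lipschitz in these data. By (14), equations (12) and (13) then define a contraction in $\|\cdot\|_\beta$ for large $\beta$. This gives existence, uniqueness, and bounds on $\sup_\lambda\|h\|$ and on the $L^2$ norms of $y,q,u$.

*Boundedness.* Write $R=R_I$. This projection commutes with $K$ and $Q_s$. The induction hypothesis and Cauchy–Schwarz give

$$
\|Rh(0)\|+\|RF\|_{L^1([0,1]^2)}\lesssim|I|^{1/2}.
$$

Let $\hat y$ be the right side of (13) with $Rh(0),Rq$ in place of $h(0),q$. Then $\hat y=y$ on $I$ and $\hat y=Ry$ off $I$. In particular, $\|Ry\|\le\|\hat y\|$.

Substitute $Rq=Q_1Ry+Q_1\int RF$ into $\hat y$. The first term is absorbed by (14). By Minkowski's inequality, the second contributes $O(\|RF\|_{L^1})$ in $L^2$. Hence $\|\hat y\|_{L^2}\lesssim|I|^{1/2}$.

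It follows that $\int_I\|y\|^2\lesssim|I|$ for every $I$, so $y$ is essentially bounded. By (10) and (11), so are $u$ and $q$.

*Estimate (15).* Boundedness improves the bound on $RF$ from $L^1$ to $L^2$. Applying $R$ to (10)–(12), and bounding $u$ directly on $I$, gives

$$
\|Rh(\lambda)\|^2\lesssim|I|+\int_0^\lambda\|Rh\|^2 .
$$

Gronwall's inequality and (10) prove (15). The Hölder bounds follow from (10), (12) and the bound on $K$. ∎

### B.2 Encoding Walks as Words

Put $\varepsilon=k^{-1/2}$, $I_l=(\frac{l-1}L,\frac lL]$ and $I_m'=(\frac{m-1}k,\frac mk]$. Record the following events along a walk, in order.

| Event | Letter type | Function of the position |
|---|---|---|
| Turn from down to up at an interior site $(l,m)$ | 1 | $\sqrt k\,\mathbf 1_{I_m'}$ |
| Turn from up to down at an interior site $(l,m)$ | 2 | $\sqrt k\,\mathbf 1_{I_m'}$ |
| Arrival at $o$ by an up-step of block $l$ | 3 | $\sqrt L\,\mathbf 1_{I_l}$ |
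| Arrival at $o$ by a down-step of block $l$ | 4 | $\sqrt L\,\mathbf 1_{I_l}$ |

The tensor product of the root and these functions is a unit vector of $\mathcal F$, called the *code* of the walk. Distinct codes are orthogonal. A walk is determined by its code, its final site and, at an interior site, the direction of its last step. Coding therefore defines the following partial isometries into $\mathcal F$, each extended by zero on the orthogonal complement.

- $\mathsf C^o$ acts on walks ending at $o$.
- $\mathsf C^+_{l,i}$, for $i\ge1$, acts on walks whose last step is $A_{l,i}$. For $i=k$, it omits the final arrival letter.
- $\mathsf C^-_{l,i}$, for $i<k$, acts on walks whose last step is $B_{l,i+1}$. For $i=0$, it omits the final arrival letter.

Set $\mathsf C^+_{l,0}=\mathsf C^-_{l,k}=\mathsf C^o$. For any of these maps, put $\bar z=\mathsf C^*\mathsf Cz$ and

$$
d(z,v)^2=\|z-\bar z\|^2+\|\mathsf Cz-v\|^2=\|z\|^2-2\langle\mathsf Cz,v\rangle+\|v\|^2 .
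$$

We write $d_o,d_+,d_-$ accordingly. Each is a seminorm of the pair $(z,v)$. It is the distance between $z$ and $v$ under isometric embeddings into one Hilbert space, so it controls differences of norms and of inner products. Note that $\bar z\in\mathcal G$.

**Lemma B.2.** Let $0\le i\le j\le k$. Take $\sigma\in I_i'$, or $\sigma=0$ if $i=0$. For $y\in H_{l,i}$ and $v\in\mathcal F$,

$$
d_+\big(\varepsilon\Phi(j,i)y,\;K(j/k,\sigma)v\big)\lesssim d_-(y,v)+\varepsilon\|y\|,\qquad
d_o\big(\Psi(k,i)y,\;Q_1v\big)\lesssim d_-(y,v).
$$

*Proof.* All four operators have bounded norm. We may therefore assume $y=\bar y$ and $v=\mathsf C^-y$.

The operator $\Psi(k,i)$ keeps exactly the walks whose final descent starts at $o$, and it preserves their codes. On codes, it is $Q_1$. This proves the second bound.

For the first, discard the terms $m=i$ and $m=j$ of (2), at a cost of at most $2\varepsilon\|y\|$. For $i<m<j$, use $y_m'$ and $y_m^-$ from Lemma 3.3. They come from the walks whose final descent starts at $m$ and above $m$, respectively. Thus

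$$
\mathsf C^+y_m'=\sqrt k\int_{I_m'}v[2,s]\,ds,\qquad\mathsf C^-y_m^-=Q_{m/k}v .
$$

Appending up-steps preserves the first code and appends a letter of type 1 to the second. So the retained part of $\varepsilon\Phi(j,i)y$ has code

$$
\sum_{i<m<j}\Big(\int_{I_m'}v[2,s]\,ds+\iota_1(\mathbf 1_{I_m'}Q_{m/k}v)\Big).
$$

This differs from $K(j/k,\sigma)v$ by $O(\varepsilon\|v\|)$. Indeed, the domains of integration differ by measure at most $2/k$, and

$$
\sum_m\int_{I_m'}\|(Q_s-Q_{m/k})v\|^2ds\le\|v\|^2/k .\qquad∎
$$

Let $\Pi_l=B_{l,1}B_{l,1}^*$. We need three further facts. For $z\in H_o$, $v\in\mathcal F$, $\xi_m\in\operatorname{ran}A_{m,k}$ and $\zeta\in L^2([0,l/L];\mathcal F)$,

$$
d_+(A_j\cdots A_1z,v)=d_o(z,v), \tag{16}
$$

$$
d_o\Big(L^{-1/2}\sum_{m\le l}\xi_m,\ \iota_3\zeta\Big)^2=\sum_{m\le l}\int_{I_m}d_+(\xi_m,\zeta(\lambda))^2d\lambda, \tag{17}
$$

$$
\sum_l\int_{I_l}d_-\big(\sqrt L\,\Pi_lz,\ v[4,\lambda]\big)^2d\lambda\le d_o(z,v)^2 . \tag{18}
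$$

Identities (16) and (17) follow by expanding the squares and using the table. In the same way, the left side of (18) equals $d_o(\sum_l\Pi_lz,\iota_4\iota_4^*v)^2$. The map $\mathsf C^o$ intertwines these two orthogonal projections, which gives (18).

### B.3 Comparison with the Limit

First take $\kappa=k/L$. Note that $L^{-1/2}\lesssim\varepsilon$. For $\lambda\in I_l$, define

$$
e_j(\lambda)=d_+\big(z_{l,j},u(\lambda,j/k)\big),\qquad e_u=\max_je_j,\qquad e_h(\lambda)=d_o(h_{l-1},h(\lambda)).
$$

We prove by induction over half-passes that

$$
\max_{l,j}\big(\|h_l\|+\|z_{l,j}\|\big)\lesssim1,\qquad
\max_ld_o\big(h_l,h(l/L)\big)+\|e_u\|_{L^2}\lesssim\varepsilon, \tag{19}
$$

together with the mirror statement for $g,b$.

By the induction hypothesis and (9), the earlier outputs and the current boundary values $h_0,g_L$ are within $O(\varepsilon)$ of their limits. Let $\rho(\lambda)$ be $\varepsilon$ plus the sum of the errors $e_u(\lambda)$ and their mirrors over all earlier half-passes. Then $\rho\lesssim1$ and $\|\rho\|_{L^2}\lesssim\varepsilon$.

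**Step 1: Sources.** In terms of the initial matrices, the two recursions are

$$
z_i=W_iz_{i-1}+\delta F_i,\qquad b_{i-1}=W_i^\top b_i+\delta\tilde F_i,
$$

where

$$
F_i=\sum_{\mu,\nu}\Lambda_{\mu\nu}\langle\chi(z_{i-1}^\nu),\chi(z_{i-1})\rangle\,b_i^\mu,\qquad
\tilde F_i=\sum_{\mu,\nu}\Lambda_{\mu\nu}\langle b_i^\mu,b_i\rangle\big(z_{i-1}^\nu+\phi'(z_{i-1})\phi(z_{i-1}^\nu)\big).
$$

The variables $\bar z,\bar z'$ are jointly Gaussian, so $\langle\chi(\bar z),\chi(\bar z')\rangle=\mathcal K(\mathsf C^+z,\mathsf C^+z')$. The map $\chi$ is Lipschitz, and all earlier vectors and errors are bounded. With the Hölder bounds of Lemma B.1, this gives

$$
d_-\big(F_i,F(\lambda,\sigma)\big)\lesssim e_{i-1}(\lambda)+\rho(\lambda)\qquad(\sigma\in I_i'). \tag{20}
$$

For the backward source, Gaussian integration by parts shows that the projection of $\bar z'+\phi'(\bar z)\phi(\bar z')$ onto $\mathcal G$ is the combination of $\bar z,\bar z'$ with code $\mathcal S(\mathsf C^+z,\mathsf C^+z')$. For a unit vector $\Gamma\in\mathcal G$, Hölder's inequality gives

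$$
\big|\mathbb E\,\Gamma\big(\phi'(z)\phi(z')-\phi'(\bar z)\phi(\bar z')\big)\big|
\lesssim\|z'-\bar z'\|+\|z-\bar z\|\,\|\Gamma\|_{L^4}\|\phi(\bar z')\|_{L^4}.
$$

The two $L^4$ norms are bounded because $\Gamma$ and $\bar z'$ are Gaussian. The same inequality for two Gaussian pairs shows that $\mathcal S$ is Lipschitz on bounded sets. Hence the projection of $\tilde F_i$ onto $\mathcal G$ satisfies the mirror of (20).

Both halves are therefore covered by one forward argument. In it, the source is $F_i=F_i'+F_i''$, where $F_i'$ satisfies (20), $F_i''\perp\mathcal G$, and $\|F_i'\|+\|F_i''\|\lesssim1+\|z_{i-1}\|$.

**Step 2: One branch.** Put $y_l=\sqrt k\,\Pi_lh_{l-1}$. Since $\delta=\varepsilon/k$, solving the recursion gives exactly

$$
z_{l,j}=A_j\cdots A_1(h_{l-1}-\varepsilon y_l)+\varepsilon\Phi(j,0)y_l+\frac1k\sum_{i\le j}\varepsilon\Phi(j,i)F_i . \tag{21}
$$

Also $z_{l,k}=\xi_l+\varepsilon q_l$, where

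$$
\xi_l=A_{l,k}z_{l,k-1},\qquad q_l=\Psi(k,0)y_l+\frac1k\sum_{i\le k}\Psi(k,i)F_i . \tag{22}
$$

For $\lambda\in I_l$, write $e_y=d_-(y_l,y(\lambda))$ and $e_q=d_o(q_l,q(\lambda))$.

Since $F_i''\perp\mathcal G$, we have $\|\Phi(j,i)F_i''\|=\|F_i''\|$, and $\Psi(k,i)F_i''=0$ for $i<k$. These parts therefore enter (21) and (22) with an extra factor $\varepsilon$ or $1/k$.

Compare the other parts with (10) and (11), using (16), (20) and Lemma B.2. This gives

$$
e_j\lesssim e_h+e_y+\rho+\frac1k\sum_{i\le j}e_{i-1},\qquad e_q\lesssim e_y+e_u+\rho .
$$

By Gronwall's inequality,

$$
e_u+e_q\lesssim e_h+e_y+\rho . \tag{23}
$$

**Step 3: The residual stream.** Summing over blocks,

$$
h_l=h_0+\frac aL\sum_{m\le l}q_m+a\sqrt{k/L}\;L^{-1/2}\sum_{m\le l}\xi_m .
$$

Compare this with (12), using (17) and $\xi_m=z_{m,k}-\varepsilon q_m$. We obtain

$$
d_o\big(h_l,h(l/L)\big)\lesssim\varepsilon+\Big(\int_0^{l/L}(e_u^2+e_q^2)\Big)^{1/2}. \tag{24}
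$$

By Hölder continuity, $e_h(\lambda)$ obeys the same bound with upper limit $\lambda$.

Since $\Pi_l\xi_m=0$,

$$
y_l=\sqrt{k/L}\;\sqrt L\,\Pi_l\Big(h_0+\frac aL\sum_{m<l}q_m\Big).
$$

Compare this with (13), applying (18) to $h_0$ and to each $q_m$. The part of the integral in (13) over $\lambda'\in(\frac{l-1}L,\lambda)$ has $L^2$ norm $O(L^{-1/2})$, by Cauchy–Schwarz.

The two inequalities in (14) now give

$$
\|e_h\|_\beta+\|e_y\|_\beta\lesssim\varepsilon+\beta^{-1/2}\big(\|e_u\|_\beta+\|e_q\|_\beta\big),
$$

with a constant independent of $\beta$. All these norms are finite. Insert (23) and choose $\beta$ large. All four errors are then $O(\varepsilon)$ in $L^2$. With (24), this proves the second part of (19).

**Step 4: Bounds in every block.** The stream estimate gives $\|h_l\|\lesssim1$. By (18) and (15),

$$
\|y_l\|\le\sqrt k\Big(d_o\big(h_{l-1},h(\tfrac{l-1}L)\big)+\big\|R_{I_l}h(\tfrac{l-1}L)\big\|\Big)\lesssim\sqrt k\,(\varepsilon+L^{-1/2})\lesssim1 .
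$$

Equation (21), Lemma 3.3 and Gronwall's inequality give $\|z_{l,j}\|\lesssim1$. This closes the induction and proves part 1. Taking the inner product of $g_L$ and $h_L$ proves part 2 for $\kappa=k/L$.

**Step 5: Other values of $\kappa$.** The discrete vectors are now known to be bounded. Repeat Steps 1–3 against the limit system with parameter $\kappa$. In (12) and (13), the factor $\sqrt\kappa$ multiplies quantities that are bounded uniformly and in $L^2$, respectively. The error unit $\varepsilon$ is therefore replaced by $\varepsilon+|\sqrt{k/L}-\sqrt\kappa|$. This proves part 2. ∎

### B.4 Proof of Proposition 5.3

The limit consists of (10), (11) and their mirrors, without the variable $\lambda$. The forward data $(h,y)$ and the mirror data $(g,\tilde y)$ are

$$
h=\sum_jx_j\omega_j,\quad y=\sum_{\mu,\nu}\Lambda^{\rm in}_{\mu\nu}(x_\nu^\top x)\,p^\mu(0),\qquad
g=\omega_*,\quad\tilde y=\sum_\nu\Lambda^{\rm out}_\nu u^\nu(1).
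$$

These Volterra equations have unique solutions, which are bounded and $\frac12$-Hölder.

Induct over half-passes. The embedding update carries a factor $\varepsilon$, so $e_h\lesssim\varepsilon$. Moreover,

$$
\sqrt k\,\Pi z_0=\sum_{\mu,\nu}\Lambda^{\rm in}_{\mu\nu}(x_\nu^\top x)\,\Pi b_0^\mu,\qquad d_-(\Pi b,v)\le d_-(b,v).
$$

Hence $e_y\lesssim\varepsilon$. The mirror bounds follow in the same way from the readout update. Steps 1 and 2 give $e_u+e_q\lesssim\varepsilon$, which also bounds the features.

Finally, $\omega_*\perp\xi$, so (22) gives

$$
\sqrt k\,\langle w,z_k\rangle=\langle\omega_*,q_1\rangle+\sum_\nu\Lambda_\nu^{\rm out}\langle z_k^\nu,z_k\rangle
=\langle\omega_*,q\rangle+\langle\tilde y,u(1)\rangle+O(\varepsilon).\qquad∎
$$
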